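# WHEN ONLY DOUBLING HELPS: CAPACITY OF MONOMIAL CERTIFICATES FOR BATCH SCHEDULES WITH UNEQUAL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An arbitrarily small difference between sample costs can make a batch schedule much harder to certify. Fix $N\ge2$ updates and a positive reciprocal risk whose singleton coefficients are all positive. Let the cost vector range over any compact set of positive vectors with nonempty interior. We prove that, as the budget $B$ grows, the worst-case difference between the integer optimum and the best certificate made of $K$ globally valid monomials is
$$\Theta\big(B^{-3+2/(\lfloor\log_2K\rfloor+2)}\big)\qquad\text{for }1\le K<3\cdot2^{N-2}.$$
In this range the exponent improves exactly when $K$ reaches a power of two. For a contractive SGD process whose one-monomial gap is $O(B^{-3})$ at unit costs, the worst gap over any neighborhood of unit costs has order $B^{-2}$. The upper bound applies Doignon's theorem recursively and uses only tangents at feasible schedules. The lower bound constructs costs with many distant, nearly tied schedules and applies to all valid monomials. A residual set of cost vectors attains all these exponents along subsequences of budgets.

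## 1 INTRODUCTION

A batch schedule spends a budget on updates whose samples need not cost the same. Take $J(m)=m_1^{-1}+m_2^{-1}$. Under $m_1+m_2\le25$, the monomial $2(m_1m_2)^{-1/2}$ certifies the optimum $(12,13)$ to within $0.081\%$. Under $2m_1+3m_2\le60$ the batches have about the same size, but the optima $(12,12)$ and $(15,10)$ are farther apart. No valid monomial certifies more than the value of $J$ at their geometric mean, which leaves a gap above $0.5\%$.

Anonymous (2027) introduced the capacity of globally valid monomial certificates. For unit costs, that paper proves an inverse-cubic gap law for a stable SGD process and a covering-radius bound for several monomials. It leaves weighted budgets outside its quantitative results. We ask: *how much can $K$ reusable monomials prove when costs are unequal?*

**The doubling law.** For a fixed risk with positive singleton coefficients and a growing budget, the answer has three parts.

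1. **Capacity obstruction.** For $1\le d\le N-1$, every open set of costs contains an instance with $2^d$ nearly optimal schedules at mutual distances of order $B^{1/(d+1)}$. Fewer than $2^d$ monomials then leave a gap $\Omega(B^{-3+2/(d+1)})$.
2. **Matching support bound.** For $0\le j\le N-1$, the tangents at $2^j$ feasible schedules leave a gap $O(B^{-3+2/(j+2)})$, uniformly on compact sets of costs. A second construction shows that the last of these rates is also sharp.
3. **Dependence on arithmetic.** Each fixed rational cost vector has gap $O(B^{-3})$. A Baire-generic cost vector attains the worst-case exponents along subsequences.

**Why this matters.** The inverse-cubic law is not uniform in the costs, even near unit costs. A verifier that must handle unequal costs recovers part of the loss each time it doubles its supports. Intermediate support counts, in the range covered, change only constants.

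**Scope.** The horizon, the risk and the lower batch limits are fixed, and constants depend on them. Schedules are chosen in advance. For $3\cdot2^{N-2}\le K<2^N$ we prove only the upper bound. For $K\ge2^N$ the gap is zero.

**Relation to prior work.** The support bound of Anonymous (2027, Theorem 4.1) covers the whole logarithmic domain, so for fixed $K$ it does not tend to zero with $B$. Covering numbers also govern uniform approximation by cuts (Pirani, 2026). Certifying a minimum needs far fewer cuts.

Exact certificates of size $2^N$ for convex integer minimization are known (Baes et al., 2016; Basu et al., 2017). The number $2^N$ comes from Doignon (1973). Hijazi et al. (2014) force exponentially many linearizations by centering a ball in a cube, and our lower bound uses this configuration. Averkov et al. (2018) find a threshold at $2^{n-1}$ facets for constant-factor approximation of corner polyhedra. Continuous-relaxation gaps are studied for linear knapsacks by Aliev et al. (2017) and for convex programs by Kocuk & Morán Ramírez (2025). To our knowledge, no earlier result gives the sharp error rate of certificates below the Doignon size under a large budget.

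We borrow two further tools. The thin boxes in Appendix B model caps of a smooth convex body, as in work on integer hulls of balls (Bárány & Larman, 1998). The triangular basis in Appendix C adapts a construction of Sloane et al. (2011).

## 2 RECIPROCAL INTERFACE AND WEIGHTED INTEGER GEOMETRY

Fix $N\ge2$, integer lower limits $\ell_i\ge1$, and a risk interface
$$J(m)=\sum_{S\subseteq[N]}c_S\prod_{i\in S}m_i^{-1},\qquad c_S\ge0,\qquad c_i:=c_{\{i\}}>0\ \text{ for all }i.\tag{2.1}$$
The last condition says that every update contributes noise at first order. Some such condition is needed, since a monomial risk certifies itself.

A sample at update $i$ costs $w_i>0$. The feasible schedules and their optimum are
$$D(w,B)=\{m\in\mathbb Z^N:m\ge\ell,\ w\cdot m\le B\},\qquad J^*(w,B)=\min_{D(w,B)}J.$$

A monomial $H(m)=a\prod_im_i^{b_i}$, with $a>0$ and real exponents, is *valid* if $H\le J$ on $\mathbb R^N_{++}$. Define
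$$L_K(w,B)=\sup_{H_1,\dots,H_K\text{ valid}}\ \min_{m\in D(w,B)}\ \max_kH_k(m),\qquad \Gamma_K=J^*-L_K.\tag{2.2}$$
Thus $L_1$ is the capacity $L_{\rm fam}$ of Anonymous (2027). Since $\log J(e^z)$ is convex (Boyd et al., 2007), the tangent monomial
$$H_z(m)=J(z)\prod_i(m_i/z_i)^{z_i\partial_iJ(z)/J(z)}$$
is valid for every anchor $z\in\mathbb R^N_{++}$.

Throughout, $W\subset\mathbb R^N_{++}$ is compact with nonempty interior. Constants, including the threshold for "large $B$", depend only on $N,J,\ell,W$. The norm $|\cdot|$ is Euclidean. Floors, products and square roots of vectors are coordinatewise.

## 3 THE CAPACITY OF $K$ REUSABLE MONOMIALS

**Theorem 3.1 (Doubling law).** *Assume (2.1). There are $c,C>0$ such that, for all large $B$ and all $1\le K<3\cdot2^{N-2}$, with $j=\lfloor\log_2K\rfloor$,*
$$cB^{-3+2/(j+2)}\le\sup_{w\in W}\Gamma_K(w,B)\le CB^{-3+2/(j+2)}.\tag{3.1}$$

Table 1: The first four steps, for $N\ge5$.

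| monomials $K$ | $1$ | $2$–$3$ | $4$–$7$ | $8$–$15$ |
|---|---|---|---|---|
| order of the worst gap | $B^{-2}$ | $B^{-7/3}$ | $B^{-5/2}$ | $B^{-13/5}$ |

The lower bound starts from the geometric-mean argument that Anonymous (2027, Theorem A.6) uses for one monomial.

**Lemma 3.2 (Tie obstruction).** *If $m^0,\dots,m^K\in D(w,B)$, then*
$$L_K(w,B)\le\max_{k\ne l}J\big(\sqrt{m^km^l}\big).$$

*Proof.* Given $K$ valid monomials, some monomial $H$ attains their maximum at two of the schedules, say $m^k$ and $m^l$. The certified value is at most
$$\sqrt{H(m^k)H(m^l)}=H\big(\sqrt{m^km^l}\big)\le J\big(\sqrt{m^km^l}\big).\qquad\square$$

It therefore suffices to find costs with many near-optima that are far apart.

**Proposition 3.3 (Costs with distant ties).** *There are $c,\rho_0>0$ with the following properties.*

*(a) Let $1\le d\le N-1$ and $\rho_0\le\rho\le cB^{1/(d+1)}$. Some $w\in W$, proportional to an integer vector with entries $O(\rho^d)$, satisfies $\Gamma_K(w,B)\ge c\rho^2B^{-3}$ for all $K<2^d$.*

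*(b) For every large $B$, some $w\in W$ satisfies $\Gamma_K(w,B)\ge cB^{-3+2/(N+1)}$ for all $K<3\cdot2^{N-2}$.*

In (a), the schedules that exhaust the budget have spacing about $\rho$ in $d$ directions, and the continuous optimum lies near the center of a cell. Schedules with unused budget drift toward that center too slowly to pay for their slack. In (b), the first layer with unused budget is shifted by half a cell and tuned to tie with the full-budget layer. Appendix C gives the proof.

*Proof of Theorem 3.1.* For $j\le N-2$, apply (a) with $d=j+1$ and the largest allowed $\rho$. For $j=N-1$, apply (b). The upper bound is Theorem 4.1 below, since $K\ge2^j$. $\square$

## 4 DOUBLING THE SUPPORT BUDGET IMPROVES THE EXPONENT

**Theorem 4.1 (Finite-support bound).** *Assume (2.1) and let $0\le j\le N-1$. For all large $B$ and all $w\in W$, there is a set $Z\subseteq D(w,B)$ with $1\le|Z|\le2^j$ and*
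$$\min_{m\in D(w,B)}\max_{z\in Z}H_z(m)\ge J^*(w,B)-CB^{-3+2/(j+2)}.\tag{4.1}$$

The proof, in Appendix B, works near a point whose risk is $r^2B^{-3}$ below the integer optimum. Only schedules in a box of width about $r$ and thickness about $r^2/B$ are difficult to certify.

If $r\gg B^{1/(j+2)}$, the integer vectors that are short relative to this box span at least $N-j$ dimensions. We relax integrality along that span and apply Doignon's theorem in the quotient. We then repeat inside each selected fiber, at a smaller scale. Each dimension removed doubles the number of supports, and at most $j$ dimensions are removed along any branch.

**Corollary 4.2 (Support complexity).** *For $0\le j\le N-1$, the least $K$ for which $\sup_{w\in W}\Gamma_K(w,B)=O(B^{-3+2/(j+2)})$ is exactly $2^j$.*

*Proof.* Theorem 4.1 gives sufficiency. Every $K<2^j$ has a larger exponent in (3.1). $\square$

The upper bound uses integer anchors, while the lower bound allows every valid monomial. In the range of Theorem 3.1, restricting to integer anchors therefore costs only a constant factor in the worst-case gap.

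## 5 STOCHASTIC REALIZATION AND FIXED COSTS

Anonymous (2027, Section 5) constructs, for each $\gamma>0$, mean-square contractive SGD on strongly convex scalar quadratics with exact risk
$$J(m)=c_\varnothing\prod_{i=1}^N(1+\gamma/m_i),\qquad c_\varnothing>0.\tag{5.1}$$
At unit costs, that paper proves $\log(J^*/L_1)\le N\gamma/(8b^3)$, where $b=\lfloor B/N\rfloor$.

**Corollary 5.1 (Stable SGD near unit costs).** *Fix $N\ge2$, $\gamma>0$, $0<\delta<1$ and $K<3\cdot2^{N-2}$. For (5.1), as $B\to\infty$,*
$$\sup_{w\in[1-\delta,1+\delta]^N}\log\frac{J^*(w,B)}{L_K(w,B)}=\Theta\big(b^{-3+2/(\lfloor\log_2K\rfloor+2)}\big).$$

*Proof.* Here $c_i=\gamma c_\varnothing>0$, and $J^*\to c_\varnothing$ uniformly in $w$. Hence $\log(J^*/L_K)=(1+o(1))\Gamma_K/c_\varnothing$, and Theorem 3.1 applies. $\square$

For one monomial, the transition from $B^{-3}$ to $B^{-2}$ is controlled by the size of the integers that describe the costs.

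**Proposition 5.2 (Integer costs).** *Assume (2.1). Let $W_q$ consist of the vectors in $W$ proportional to a positive integer vector with entries at most $q$. For all large $q$ and $B$,*
$$\sup_{w\in W_q}\Gamma_1(w,B)=\Theta\big(B^{-3}\min\{q^2,B\}\big).$$
*The upper bound holds for every $q\ge1$.*

The bad costs in Theorem 3.1 depend on $B$. The same exponents also occur with costs fixed once and for all.

**Proposition 5.3 (One cost vector attains every step).** *Assume (2.1). For all $w$ in a dense $G_\delta$ subset of $\mathbb R^N_{++}$ and all $K<3\cdot2^{N-2}$,*
$$\limsup_{B\to\infty}\frac{\log\Gamma_K(w,B)}{\log B}=-3+\frac2{\lfloor\log_2K\rfloor+2}.$$

Both propositions are proved in Appendix D.

**Limitations.** We do not determine the gap for $3\cdot2^{N-2}\le K<2^N$. The constants are not optimized and deteriorate quickly with $N$. Theorem 4.1 bounds the number of supports, not the time needed to find or check them. Lower limits that grow with $B$ are not covered.

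## A CORE ESTIMATES

Let $w\in W$ and let $B$ be large. Write
$$F=B^3J,\qquad F^*=B^3J^*,\qquad D=D(w,B),\qquad \Omega=\{x\in\mathbb R^N_{++}:w\cdot x\le B\}.$$
Call $x\in\Omega$ *central* if $F(x)\le F^*+B^2$.

The schedule with all entries $\lfloor B/\sum_iw_i\rfloor$ shows that $F^*\le c_\varnothing B^3+O(B^2)$. Also $F(x)\ge c_\varnothing B^3+c_iB^3/x_i$. Hence there is a constant $0<\kappa\le1/2$ such that $\Omega\subseteq(0,B/(2\kappa)]^N$ and all coordinates of a central point are at least $2\kappa B$. Put
$$\mathcal C=[\kappa B,B/\kappa]^N,\qquad\mathcal B=(0,B/\kappa]^N.$$
Every point within distance $\kappa B$ of a central point lies in $\mathcal C$, and points of $\mathcal C$ satisfy the lower limits. In particular, $\lfloor x\rfloor\in D\cap\mathcal C$ whenever $x$ is central.

**Lemma A.1.** *There are constants $0<\alpha\le1\le\beta$ such that $|\nabla F|\le\beta B$ and $\|\nabla^2F\|\le\beta$ on $\mathcal C$, and, for $x,z\in\mathcal C$ and $m,m'\in\mathcal B$,*
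$$F(m)\ge F(x)+\nabla F(x)\cdot(m-x)+\alpha|m-x|^2,\tag{A.1}$$
$$B^3H_z(m)\ge F(x)+\nabla F(x)\cdot(m-x)+\alpha|m-x|^2-\beta|z-x|^2,\tag{A.2}$$
$$F\big(\sqrt{mm'}\big)\le\tfrac12\big(F(m)+F(m')\big)-\alpha|m-m'|^2.\tag{A.3}$$

*Proof.* Termwise differentiation gives the two derivative bounds with some constant $\beta_0$. Take $\alpha=\min\{1,\kappa^3\min_ic_i/8\}$.

Every term of $F$ is convex. The singleton terms have second derivatives at least $2c_i\kappa^3$ on $\mathcal B$. This proves (A.1).

The inequality $e^t\ge1+t$ gives
$$B^3H_z(m)\ge F(z)+\sum_iz_i\partial_iF(z)\log(m_i/z_i).$$
The right side agrees with $F$ to first order at $z$. Its Hessian is diagonal, with entries at least $c_iB^3/(z_im_i^2)\ge8\alpha$. Therefore
$$\begin{aligned}B^3H_z(m)&\ge F(z)+\nabla F(z)\cdot(m-z)+4\alpha|m-z|^2\\&\ge F(x)+\nabla F(x)\cdot(m-x)-\beta_0|z-x||m-z|+4\alpha|m-z|^2.\end{aligned}$$
Now use
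$$\beta_0|z-x||m-z|\le2\alpha|m-z|^2+\frac{\beta_0^2}{8\alpha}|z-x|^2,\qquad 2|m-z|^2\ge|m-x|^2-2|z-x|^2.$$
This gives (A.2) for a large enough $\beta$.

Each term $t$ of $F$ satisfies
$$t\big(\sqrt{mm'}\big)=\tfrac12\big(t(m)+t(m')\big)-\tfrac12\big(\sqrt{t(m)}-\sqrt{t(m')}\big)^2.$$
For the $i$th singleton term, the subtracted quantity is at least $c_i\kappa^3(m_i-m_i')^2/8$. Summing proves (A.3). $\square$

The function $F$ has a unique minimizer $x_0=x_0(w,B)$ on $\Omega$. It is central, and for some $\theta=\theta(w,B)>0$,
$$w\cdot x_0=B,\qquad\nabla F(x_0)=-\theta w,\qquad F^*-F(x_0)\le\beta\sqrt N\,B.\tag{A.4}$$
The last bound follows by comparing $x_0$ with $\lfloor x_0\rfloor$.

**Doignon's theorem (1973).** *Let $\mathcal L$ be a full-rank lattice in a real vector space of dimension $k$. If finitely many convex sets have no common point in $\mathcal L$, then some subfamily of at most $2^k$ of them has none.*

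We recall the known argument that gives $\Gamma_{2^N}=0$. The sets $\{y\in\operatorname{conv}D:\nabla J(z)\cdot(y-z)<0\}$, for $z\in D$, have no common integer point. Select at most $2^N$ of them with the same property. Each $m\in D$ then has $\nabla J(z)\cdot(m-z)\ge0$ for some selected $z$. Since $H_z$ is convex and tangent to $J$ at $z$, we get $H_z(m)\ge J(z)\ge J^*$.

## B THE SUPPORT LADDER: PROOF OF THEOREM 4.1

Fix $0\le j\le N-1$. For $x\in\mathcal C$ and $r\ge0$, define the symmetric convex set
$$Q(x,r)=\{y:|y|\le r,\ |\nabla F(x)\cdot y|\le r^2\}.$$

### B.1 Short integer vectors

**Lemma B.1.** *If $s\ge2\sqrt N\beta B^{1/(j+2)}$, then $\mathbb Z^N\cap Q(x,s)$ spans a space of dimension at least $N-j$.*

*Proof.* Otherwise, choose $j+1$ coordinate vectors that are independent modulo this span. Consider their integer combinations with coefficients in $[0,s/\sqrt N]$. Their number is at least
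$$1+\big(s/(2\sqrt N)\big)^{j+1}>1+\beta B/s.$$
Any two are within distance $s$, so their inner products with $\nabla F(x)$ lie in an interval of length $\beta Bs$. Two of these inner products therefore differ by at most $s^2$. The corresponding difference vector lies in $\mathbb Z^N\cap Q(x,s)$, contradicting independence modulo the span. $\square$

### B.2 The inductive statement

Define constants in the following order:
$$a=\frac{2\sqrt\beta}\alpha,\qquad\Lambda=\frac{1+2\beta a^2}\alpha,\qquad\Lambda_1=\frac{\beta\Lambda}\alpha,$$
$$\Lambda_2=\sqrt{N+\beta\Lambda_1N+\beta N^2},\qquad\Lambda_3=\Lambda(1+\beta\Lambda_1)\Lambda_2+N.$$
Set $\mu_N=1$ and $\mu_k=(\mu_{k+1}/\Lambda_3)^2$ for $k=N-1,\dots,0$. Finally, put
$$\tau=2\sqrt N\beta B^{1/(j+2)}/\mu_0.$$

Say that $z$ *certifies* $m$ if
$$B^3H_z(m)\ge F^*-\tau^2-2\beta N.$$
For central $x$, write
$$r(x)=\sqrt{\max\{F^*-F(x),0\}},\qquad P_x(m)=\nabla F(x)\cdot(m-x)+|m-x|^2.$$
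By (A.4), $r(x)=O(\sqrt B)$.

Say that $m\in\Omega$ is *above* $x$ if $\nabla F(x)\cdot(m-x)\ge0$. For such $m$ and any $z\in\mathcal C$, Lemma A.1 gives
$$F(m)\ge F(x)+\alpha P_x(m),\tag{B.1}$$
$$F(m)\le F(x)+\beta P_x(m)\quad\text{if }m\in\mathcal C,\tag{B.2}$$
$$B^3H_z(m)\ge F^*-r(x)^2+\alpha P_x(m)-\beta|z-x|^2.\tag{B.3}$$

Let $x$ be central, and let $V$ be a subspace spanned by integer vectors, with $\dim V\ge N-j$. Call $(x,V)$ *admissible* if

- **(P1)** $x\in\mathbb Z^N+V$, and $x$ minimizes $F$ on $\Omega\cap(x+V)$;
- **(P2)** $(\mathbb Z^N+V)\cap\Lambda Q(x,r(x))\subseteq V$.

Condition (P2) keeps the other lattice translates of $V$ away from the difficult region around $x$.

**Proposition B.2.** *For each admissible $(x,V)$ there is a set $Z\subseteq D\cap\mathcal C$ with $|Z|\le2^{\dim V-(N-j)}$ such that*

*(i) some $z\in Z$ satisfies $|z-x|\le a\,r(x)+\sqrt N$;*

*(ii) every $m\in D$ above $x$ is certified by some $z\in Z$.*

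The pair $(x_0,\mathbb R^N)$ is admissible, and every schedule is above $x_0$. Proposition B.2 therefore implies Theorem 4.1.

### B.3 Proof of Proposition B.2

We use strong induction on $\dim V$. Write $r=r(x)$ and $Q=Q(x,r)$.

**Step 1: cases needing one support.** Suppose that $r\le\tau$, or that every $m\in D$ above $x$ has $P_x(m)>r^2/\alpha$. In either case, $Z=\{\lfloor x\rfloor\}$ works by (B.3).

From now on, assume that $r>\tau$ and that some $m^\circ\in D$ above $x$ has $P_x(m^\circ)\le r^2/\alpha$.

**Step 2: localization.** Put
$$Y=\{m\in D:m\text{ is above }x,\ P_x(m)\le\Lambda r^2\},$$
$$U=\{y\in\Omega\cap(x+V):F(y)\le F(x)+\beta\Lambda r^2\}.$$
The set $U$ is compact and convex. Its points are central, because $F(x)<F^*$ and $r^2=O(B)$.

If $m\in Y$, then $m-x\in(\mathbb Z^N+V)\cap\Lambda Q$, so $m\in x+V$ by (P2). Also $|m-x|=O(\sqrt B)$, so (B.2) applies. Thus $m^\circ\in Y\subseteq U$.

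By (P1), every $y\in U$ is above $x$. Then (B.1) gives $|y-x|^2\le\Lambda_1r^2$, and hence
$$|\nabla F(y)-\nabla F(x)|\le\beta\Lambda_1r\qquad(y\in U).\tag{B.4}$$

**Step 3: choosing a subspace.** For $0\le k\le N$, let $E_k$ be the span of $\mathbb Z^N\cap\mu_kQ$. These spaces are nested, and they lie in $V$ by (P2).

Since $Q(x,\mu_0r)\subseteq\mu_0Q$ and $r>\tau$, Lemma B.1 gives $\dim E_0\ge N-j\ge1$. Hence $E_k=E_{k+1}$ for some $k<N$. Put $E=E_k$ and $\mu=\mu_k$. Then
$$\mathbb Z^N\cap\Lambda_3\sqrt\mu\,Q\subseteq E,\qquad\Lambda_2\sqrt\mu\le\Lambda_2/\Lambda_3\le\tfrac12.\tag{B.5}$$

**Step 4: rounding along $E$.** Choose a vector-space basis $b_1,b_2,\dots$ of $E$ from $\mathbb Z^N\cap\mu Q$, with signs such that $w\cdot b_i\ge0$. Any $y\in\mathbb Z^N+E$ can be written as $n+\sum_it_ib_i$ with $n\in\mathbb Z^N$. The point $y'=n+\sum_i\lfloor t_i\rfloor b_i$ satisfies
$$y'\in\mathbb Z^N,\qquad w\cdot y'\le w\cdot y,\qquad y'-y\in E\cap N\mu Q.\tag{B.6}$$

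If also $y\in U$, then $y'\in\mathcal C$, and therefore $y'\in D$. By (B.4) and the Hessian bound,
$$F^*\le F(y')\le F(y)+N\mu r^2+\beta\Lambda_1N\mu r^2+\beta N^2\mu^2r^2.$$
Consequently,
$$r(y)\le\Lambda_2\sqrt\mu\,r\le r/2\qquad\text{for }y\in U\cap(\mathbb Z^N+E).\tag{B.7}$$
If $E=V$, we could take $y=x$ and get $r\le r/2$. Hence $N-j\le\dim E<\dim V$. In particular, Step 1 covers the base case $\dim V=N-j$.

**Step 5: the fibers are admissible.** Define $\pi:x+V\to V/E$ by $\pi(y)=y-m^\circ+E$. Both spaces are spanned by integer vectors, so $\mathcal L=\pi(\mathbb Z^N\cap(x+V))$ is a full-rank lattice in $V/E$.

For each $\lambda$ in the finite nonempty set $\mathcal L\cap\pi(U)$, let $x_\lambda$ minimize $F$ on $U\cap\pi^{-1}(\lambda)$. Then $x_\lambda\in\mathbb Z^N+E$. Since $U$ is a sublevel set, $x_\lambda$ also minimizes $F$ on $\Omega\cap(x_\lambda+E)$. So $(x_\lambda,E)$ satisfies (P1).

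To check (P2), put $r_\lambda=r(x_\lambda)$ and take $y\in(\mathbb Z^N+E)\cap\Lambda Q(x_\lambda,r_\lambda)$. Then $|y|\le\Lambda r_\lambda$, and (B.4) gives
$$|\nabla F(x)\cdot y|\le\Lambda r_\lambda^2+\beta\Lambda_1\Lambda\,rr_\lambda\le\Lambda(1+\beta\Lambda_1)\,rr_\lambda.$$
By (B.7), $y\in\Lambda(1+\beta\Lambda_1)\Lambda_2\sqrt\mu\,Q$. Its rounding $y'$ from (B.6) thus lies in $\mathbb Z^N\cap\Lambda_3\sqrt\mu\,Q$. By (B.5), $y'\in E$, so $y\in E$.

The pair $(x_\lambda,E)$ is therefore admissible. Let $Z_\lambda$ be the set given by the induction hypothesis.

**Step 6: selecting few fibers.** Consider the convex sets
$$C_\lambda=\pi\big(\{y\in U:\nabla F(x_\lambda)\cdot(y-x_\lambda)<0\}\big)\subseteq\pi(U).$$
Optimality of $x_\lambda$ on its fiber gives $\lambda\notin C_\lambda$. So these sets have no common point in $\mathcal L$. Doignon's theorem selects a subfamily with the same property, indexed by a set $I$ with $|I|\le2^{\dim V-\dim E}$.

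For each $m\in Y$, some $\lambda\in I$ has $\pi(m)\notin C_\lambda$, and then $m$ is above $x_\lambda$. Thus $Z=\bigcup_{\lambda\in I}Z_\lambda$ certifies all of $Y$, and
$$|Z|\le2^{\dim V-\dim E}\,2^{\dim E-(N-j)}=2^{\dim V-(N-j)}.$$

**Step 7: the remaining schedules.** Choose $\lambda\in I$ with $m^\circ$ above $x_\lambda$. By (B.1) and (B.2),
$$F(x)+\alpha|x_\lambda-x|^2\le F(x_\lambda)\le F(m^\circ)\le F(x)+\beta r^2/\alpha.$$
Hence $|x_\lambda-x|\le ar/2$. By induction and (B.7), some $z\in Z_\lambda$ is within $ar/2+\sqrt N$ of $x_\lambda$. This proves (i).

If $m\in D\setminus Y$ is above $x$, then (B.3), with this $z$, gives
$$B^3H_z(m)\ge F^*-r^2+\alpha\Lambda r^2-2\beta a^2r^2-2\beta N=F^*-2\beta N.$$
This proves (ii). $\square$

## C DISTANT TIES: PROOF OF PROPOSITION 3.3

### C.1 Reduction to a quadratic model

Fix a rational vector $\bar w$ in the interior of $W$. On $[\kappa,1/\kappa]^N$, the functions $t\mapsto B^{-2}(F(Bt)-c_\varnothing B^3)$ converge to $\sum_ic_i/t_i$ uniformly, together with their first two derivatives. Let $\bar x$ be the unique minimizer of this limit over positive $t$ with $\bar w\cdot t\le1$. As $w\to\bar w$ and $B\to\infty$,
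$$x_0/B\to\bar x,\qquad\theta/B\to\bar\theta:=\Big(\sum_i\sqrt{c_i\bar w_i}\Big)^2.\tag{C.1}$$
Put
$$A=\operatorname{diag}(c_i/\bar x_i^3),\qquad|y|_A^2=y^\top Ay,\qquad\varepsilon=\frac{\alpha}{16\|A\|}.$$

**Lemma C.1.** *Let $w$ be sufficiently close to $\bar w$, and let $\rho\le\sqrt B$ be sufficiently large. For $\xi\in\mathbb R^N$, put*
$$X=\{y\in\mathbb Z^N+\xi:w\cdot y\le0\},\qquad G(y)=-\theta\,w\cdot y+|y|_A^2.$$
*Suppose $y^0,\dots,y^K\in X$ have pairwise $A$-distances at least $\rho/2$ and satisfy*
$$G(y^k)\le\min_XG+\varepsilon\rho^2,\qquad G(y^k)\le2N\rho^2.$$
*Then some positive multiple $w'\in W$ of $w$ has $\Gamma_K(w',B)\ge\varepsilon\rho^2B^{-3}$.*

*Proof.* Choose $x_1\in\mathbb Z^N-\xi$ within $\sqrt N$ of $x_0(w,B)$, and set $w'=Bw/(w\cdot x_1)$. Then $w'=(1+O(1/B))w\in W$, and
$$D(w',B)=\{x_1+y:y\in X,\ x_1+y\ge\ell\}.$$
By (A.4), $|\nabla F(x_1)+\theta w|\le\beta\sqrt N$. For every feasible $x_1+y$, (A.1) therefore gives
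$$F(x_1+y)-F(x_1)\ge\alpha|y|^2-\beta\sqrt N|y|.$$
Choose a constant $R$ such that the right side is at least $2N\rho^2$ whenever $|y|\ge R\rho$. Enlarge $R$ so that $|y|_A^2\le2N\rho^2$ implies $|y|\le R\rho$.

For $|y|\le R\rho$, the point $(x_1+y)/B$ tends to $\bar x$ uniformly as $w\to\bar w$ and $\rho\to\infty$. Taylor's formula gives
$$|F(x_1+y)-F(x_1)-G(y)|\le O(\rho)+o(\rho^2)\le\varepsilon\rho^2.$$
The two ranges of $|y|$ together show that
$$B^3J^*(w',B)\ge F(x_1)+\min_XG-\varepsilon\rho^2.$$

The points $m^k=x_1+y^k$ lie in $\mathcal C$, so they are feasible. They satisfy
$$F(m^k)\le B^3J^*(w',B)+3\varepsilon\rho^2,\qquad\alpha|m^k-m^l|^2\ge\frac{\alpha\rho^2}{4\|A\|}=4\varepsilon\rho^2\quad(k\ne l).$$
Now apply (A.3) and Lemma 3.2. $\square$

### C.2 An integer basis with long, nearly orthogonal vectors

Fix $1\le d\le N-1$, and put $p=N-1-d$ and $\eta=\min\{\varepsilon/(4N),1/4\}$.

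Choose a $\mathbb Z$-basis $f_1,\dots,f_N$ of $\mathbb Z^N$ whose first $N-1$ vectors span $\bar w^\perp$. Let $g_1,\dots,g_{N-1}$ be the Gram–Schmidt orthonormalization of those vectors in the $A$-inner product. By rational approximation, there are an integer $M\ge1$ and vectors
$$a_i\in\mathbb Zf_1+\dots+\mathbb Zf_{p+i},\qquad|a_i/M-g_{p+i}|_A\le\frac\eta{2\sqrt N}\qquad(1\le i\le d).$$
Each $a_i$ has a nonzero coefficient on $f_{p+i}$. Hence $f_1,\dots,f_p,a_1,\dots,a_d$ span $\bar w^\perp$.

For a large multiple $\rho$ of $M$, set
$$f=f_{p+1},\qquad u_i=f_{p+i+1}+(\rho/M)a_i.$$
The list $f_1,\dots,f_p,f,u_1,\dots,u_d$ arises from the original basis by an integer unitriangular transformation. It is therefore a $\mathbb Z$-basis.

Let $f^*$ and $u_1^*$ be the integer vectors of the dual basis that correspond to $f$ and $u_1$. Cramer's rule gives $f^*\cdot y=\pm\det(f_1,\dots,f_p,y,u_1,\dots,u_d)$, with a sign independent of $\rho$, and a similar formula for $u_1^*$. Expanding in $\rho$, we obtain
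$$f^*=\nu\rho^d\,\bar w+O(\rho^{d-1}),\qquad u_1^*=O(\rho^{d-1}),\tag{C.2}$$
for a constant $\nu\ne0$. Replacing $f$ by $-f$ if necessary, assume $\nu>0$.

Let $\Pi$ be the $A$-orthogonal projection onto the span of $g_{p+1},\dots,g_{N-1}$. It annihilates $f_1,\dots,f_p$. For large $\rho$ we have $|u_i/\rho-g_{p+i}|_A\le\eta/\sqrt N$. Thus, for $t\in\mathbb R^d$,
$$(1-\eta)\rho|t|\le\Big|\Pi\sum_it_iu_i\Big|_A\le\Big|\sum_it_iu_i\Big|_A\le(1+\eta)\rho|t|.\tag{C.3}$$
For large $\rho$, the same bounds hold with $u_1-f/2$ in place of $u_1$.

We will also use the following consequence of $|y|_A^2\ge2h|y|_A-h^2$:
$$h\ge0,\quad|y|_A\ge h-e\quad\Longrightarrow\quad|y|_A^2\ge h^2-2he.\tag{C.4}$$

### C.3 A cube of ties: part (a)

Rounding $\rho$ down to a multiple of $M$ changes only constants. Take
$$w=\frac{f^*}{\nu\rho^d},\qquad\xi=\frac12\sum_{i=1}^du_i.$$
By (C.2), $w\to\bar w$ as $\rho\to\infty$, and $w$ is proportional to an integer vector with entries $O(\rho^d)$. The points of $X$ are exactly
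$$y=\sum_{i\le p}n_if_i-sf+\sum_{i\le d}t_iu_i,\qquad n_i\in\mathbb Z,\quad s\in\mathbb Z_{\ge0},\quad t_i\in\mathbb Z+\tfrac12.$$
For these points, $G(y)=\sigma s+|y|_A^2$, where $\sigma=\theta/(\nu\rho^d)$.

By (C.3), $|y|_A\ge(1-\eta)\rho\sqrt d/2-s|f|_A$. Hence (C.4) gives
$$G(y)\ge(1-\eta)^2\rho^2d/4+s\big(\sigma-\sqrt d\,|f|_A\,\rho\big).$$
By (C.1), the last bracket is nonnegative when $\rho\le cB^{1/(d+1)}$ and $c\le1$ is small enough. So $\min_XG\ge(1-\eta)^2\rho^2d/4$.

The $2^d$ points $\frac12\sum_i\pm u_i$ lie in $X$. Their pairwise $A$-distances are at least $(1-\eta)\rho$. Their $G$-values are at most $(1+\eta)^2\rho^2d/4\le2N\rho^2$, so they exceed the minimum by at most $\eta d\rho^2\le\varepsilon\rho^2$. Lemma C.1 proves (a). $\square$

### C.4 A second tied layer: part (b)

Take $d=N-1$, so that $p=0$. Let $\rho$ be a multiple of $M$ nearest to $(\bar\theta B/(2\nu))^{1/(N+1)}$, and set
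$$w=\frac{2f^*+u_1^*}{2\nu\rho^d},\qquad\xi=\frac12f+\frac12\sum_{i=2}^du_i.$$
Again $w\to\bar w$, and $\rho\le\sqrt B$ for large $B$. Writing $s=-(2f^*+u_1^*)\cdot y$, the points of $X$ are exactly
$$y=-\frac s2f+t_1\Big(u_1-\frac f2\Big)+\sum_{i=2}^dt_iu_i,$$
where $s\in\mathbb Z_{\ge0}$, $t_1\in\mathbb Z$, $s+t_1$ is odd, and $t_i\in\mathbb Z+\frac12$ for $i\ge2$.

Now $G(y)=\sigma s+|y|_A^2$, with
$$\sigma=\frac\theta{2\nu\rho^d}=(1+o(1))\rho^2.$$
Put $\chi=1+(d-1)/4\le N$. If $s=0$, then $t_1$ is odd, so $|t|^2\ge\chi$ and $G(y)\ge(1-\eta)^2\chi\rho^2$. If $s\ge1$, then $|t|^2\ge\chi-1$. In that case (C.3) and (C.4) give, for large $B$,
$$G(y)\ge(1-\eta)^2(\chi-1)\rho^2+s\big(\sigma-O(\rho)\big)\ge(1-\eta)^2\chi\rho^2.$$

Choose the points with
$$(s,t_1)\in\{(0,1),(0,-1),(1,0)\},\qquad t_i=\pm\tfrac12\quad(2\le i\le d).$$
There are $3\cdot2^{N-2}$ of them. Their pairwise $A$-distances are at least $(1-\eta)\rho-O(1)\ge\rho/2$. For large $B$, their $G$-values are at most $(1+\eta)^2\chi\rho^2\le2N\rho^2$, so they exceed the minimum by at most $4\eta\chi\rho^2\le\varepsilon\rho^2$. Lemma C.1 proves (b). $\square$

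## D FIXED COST VECTORS

**Proof of Proposition 5.2.** The lower bound is Proposition 3.3(a), with $d=1$ and $\rho$ a small constant multiple of $\min\{q,\sqrt B\}$. For $q^2\ge B$, the upper bound is Theorem 4.1 with $j=0$.

Suppose $q^2<B$, and let $w$ be proportional to a positive integer vector $v$ with entries at most $q$. Lower $B$ to the largest element of the discrete group $w\cdot\mathbb Z^N$ that does not exceed it. This changes $B$ by $O(1)$ and leaves $D$ unchanged.

The budget hyperplane now contains an integer point. Its direction space is spanned by the integer vectors $v_Ne_i-v_ie_N$, $i<N$, each of length at most $2q$. So it contains an integer point $m$ within $2Nq$ of $x_0$. This point lies in $\mathcal C$, and hence in $D$.

Since $\nabla F(x_0)\cdot(m-x_0)=0$, we obtain $F^*\le F(x_0)+4\beta N^2q^2$. By (A.2) and (A.4), $B^3H_{x_0}\ge F(x_0)$ on $D$. Thus $\Gamma_1=O(q^2B^{-3})$. $\square$

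**Proof of Proposition 5.3.** Write $e_K=-3+2/(\lfloor\log_2K\rfloor+2)$. For integers $n\ge2$, let $\mathcal O_{K,n}$ be the interior of
$$\{w:\Gamma_K(w,B)>B^{e_K}/\log B\text{ for some }B>n\}.$$
We show that this open set is dense.

Given a nonempty open set of costs, apply Theorem 3.1 to a closed ball inside it. For every large $B$, we obtain a vector $w$ in the ball with $\Gamma_K(w,B)\ge\frac c2B^{e_K}$.

Choose $B'>B$ so close to $B$ that no integer $m\ge\ell$ has $B<w\cdot m\le B'$. Then $D(w',B')=D(w,B)$ for all $w'$ near $w$. The gap depends on the costs and budget only through this domain. For large $B$, a neighborhood of $w$ therefore lies in $\mathcal O_{K,n}$.

By Baire's theorem, $\bigcap_{K,n}\mathcal O_{K,n}$ is a dense $G_\delta$ set. On it, the upper limit is at least $e_K$. Theorem 4.1 gives the reverse inequality for every $w$. $\square$
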